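# Sharp Limits on Closed Forms for Non–Markovian Multivariate Amplitude Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Schell derived four multivariate amplitude distributions for systems with fluctuating correlations. They found closed forms for Markovian systems, but only single integrals when a matrix $D$ encodes memory. We determine how far these integrals can be reduced. Let $\kappa$ be the least order of algebraic differential equations, linear or not, from which a distribution can be built in finitely many steps. The value $\kappa=1$ already admits all elementary, Bessel, Kummer, Tricomi and Gauss hypergeometric functions, their compositions and indefinite integrals. We compute $\kappa$ for every positive definite $D$ and every number $K$ of amplitudes, provided the exponents of the algebraic distributions are neither integers nor half–integers. If $D$ has $n\ge1$ distinct eigenvalues of odd multiplicity, then $\kappa=2n-1$, apart from explicitly listed exceptions for even $K$. These stem from orthogonal differential Galois groups and, in one case, from $\mathrm{Spin}_7$. There is thus no closed form for $n\geq3$, and for $n=2$ there is one only in the exceptional cases. For three of the four distributions, we also show that Meijer $G$ functions with algebraic arguments do not lower $\kappa$.

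*Keywords*: non–stationarity, random matrix theory, closed forms, differential Galois theory, Stokes matrices

## 1. Introduction

When the correlations in a complex system change over time, the amplitudes observed over a long interval acquire heavy tails. Guhr and Schell [1], extending Ref. [2], model this by averaging a Gaussian or algebraic distribution over a Gaussian or algebraic ensemble of random matrices. Memory enters through an $N\times N$ matrix $D$. For $D=\mathbb 1_N$, the four resulting distributions are Macdonald, Tricomi and Gauss hypergeometric functions. For general $D$, one integration remains. It is still present in the more recent formulae of Ref. [3], and the comparison with data in Ref. [4] uses the Markovian ones.

We pursue two aims. First, we decide for which $D$ the last integration can be carried out. Second, where it cannot, we find the exact order of the differential equations needed to replace it. The answer depends on how many eigenvalues of $D$ have odd multiplicity and, less expectedly, on the parity of the number $K$ of amplitudes. Our only restriction is that the exponents of the algebraic distributions are not multiples of $1/2$. It is void in the purely Gaussian case.

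Koyama and Takemura [5] use differential equations for the related weighted sums of $\chi^2$ variables. Such equations give upper bounds. Lower bounds require the differential Galois group, and the passage from the group to the bound goes back to Singer [6,7]. Katz [8] computed these groups for hypergeometric equations and for many Fourier transforms of first order equations. The purely Gaussian case with odd $K$ is of the latter type. Our main work concerns even $K$ and the algebraic cases, where the kernel of the integral obeys a second order equation. We make no genericity assumption on $D$, and special spectra do behave differently.

We borrow the algebraic Mellin transform from Loeser and Sabbah [9], and the use of regular unipotent elements from Frenkel and Gross [10] and Hohl and Jakob [11]. Kamgarpour and Sage [12] met a reduction to type $B_3$, similar to ours, for other connections. The idea of excluding hypergeometric formulae by comparing exponents with regular polygons is due to Fresán and Jossen [13]. Their criterion concerns third order equations with non–collinear exponents, whereas our exponents are collinear and the order is unbounded.

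In Sec. 2, we formulate the problem and state the results. Section 3 provides the methods, which we apply to the four cases in Sec. 4. We draw consequences for data analysis in Sec. 5 and conclude in Sec. 6. Meijer functions are treated in the Appendix.

## 2. Formulating the Problem and Stating the Results

We bring the distributions into a common form in Sec. 2.1, define closed forms in Sec. 2.2 and state the theorems in Sec. 2.3.

### 2.1 The Four Distributions

We keep the notation of Ref. [1]. The vector $r$ has $K$ components, $C$ and $D$ are positive definite of dimensions $K$ and $N$, and the dagger denotes the transpose. In $\langle p\rangle_{YY'}(r|C,D)$, the index $Y=G,A$ refers to the Gaussian or algebraic distribution within the epochs, and $Y'$ to the ensemble. The algebraic choices have shape parameters $l,m$ and $L,M$, respectively. We put $c=K/2$ and introduce parameters $a_1,\dots,a_b$ and a variable $s$ as follows.

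| $YY'$ | $b$ | $a_1,\dots,a_b$ | $s/(Nr^\dagger C^{-1}r)$ |
|---|---|---|---|
| $GG$ | 0 | none | $1/4$ |
| $GA$ | 1 | $L-(N-1)/2$ | $1/(2M)$ |
| $AG$ | 1 | $l$ | $1/(2m)$ |
| $AA$ | 2 | $l,\ L-(N-1)/2$ | $1/(Mm)$ |

Normalizability means $a_i>c$. Up to constants, the single integrals of Ref. [1] are

$$\int_0^\infty {}_bF_1(a_1,\dots,a_b;c;-us)\,\frac{u^{c-1}\,du}{\sqrt{\det(\mathbb 1_N+uD)}}\ . \tag{1}$$

For $b=0$, this may exist only as a Fourier transform of a tempered distribution. We therefore use a Mellin representation.

Let $\Upsilon_1,\dots,\Upsilon_q$ be the distinct eigenvalues of $D$, with multiplicities $2\mu_1,\dots,2\mu_q$. With $t_j=1/\Upsilon_j$, we define

$$\phi(u)=u^c\prod_{j=1}^q(u+t_j)^{-\mu_j},\qquad \hat\phi(z)=\int_0^\infty\phi(u)u^{-z-1}du,\qquad \gamma(z)=\frac{\Gamma(z)\prod_i\Gamma(a_i-z)}{\Gamma(c-z)}\ .$$

The characteristic functions in Ref. [1] have the following meaning. In the case $GG$, the vector $r$ is distributed as $\sqrt{2W/N}\,C^{1/2}g$, where $g$ is standard normal and $W$ is independent with $\langle e^{-uW}\rangle=\det^{-1/2}(\mathbb 1_N+uD)$. Each algebraic choice multiplies $W$ by $m$ or $M$ and divides it by an independent $\chi^2$ variable with $2(a_i-c)$ degrees of freedom.

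Since $\langle W^{z-c}\rangle\propto\hat\phi(z)/\Gamma(c-z)$, we find $\langle s^{z-c}\rangle\propto\gamma(z)\hat\phi(z)$. The density of $s$ is proportional to $s^{c-1}\langle p\rangle_{YY'}$. Hence $\langle p\rangle_{YY'}$ is a constant multiple of

$$P(s)=\frac1{2\pi i}\int\gamma(z)\hat\phi(z)s^{-z}dz, \tag{2}$$

taken along a vertical line with $\max(0,c-N/2)<\operatorname{Re}z<c$. As $\phi$ is analytic off the negative axis, $\hat\phi$ decays exponentially on this line, while $\gamma$ grows at most polynomially. Thus $P$ is analytic for $s>0$.

### 2.2 Closed Forms and Differential Complexity

A *tower of width $k$* is a finite chain

$$\mathbb C(s)=F_0\subset F_1\subset\dots\subset F_e \tag{3}$$

of fields of meromorphic functions on a disc around a positive point. Each field is closed under differentiation, and each extension has transcendence degree at most $k$. The *differential complexity* $\kappa$ is the least $k\ge1$ for which $P$ lies in such a tower.

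In one step we may adjoin any solution of an algebraic differential equation of order at most $k$ whose coefficients were constructed before. Width one admits algebraic operations, exponentials, logarithms and indefinite integrals. It also admits every solution $y$ of a linear second order equation, because we may first adjoin $y'/y$, which solves a Riccati equation. All special functions of Ref. [1] are thereby covered, with any previously constructed function as argument. We say that $P$ has a *closed form* if $\kappa=1$. Width two admits, in addition, the Painlevé transcendents.

### 2.3 Results

Let $n$ be the number of distinct eigenvalues of $D$ with odd multiplicity, labeled $\Upsilon_1<\dots<\Upsilon_n$. We speak of an *orthogonal case* if $K$ is even and either $YY'=GG$, or $YY'=AA$ with $l+L-(N-1)/2$ an integer.

**Theorem 1.** *Assume that $2l$ and $2L$, where they occur, are not integers. If $n\le1$, then $\kappa=1$. If $n\ge2$ and the case is not orthogonal, then*

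$$\kappa=2n-1 .$$

*In the orthogonal cases,*

$$\kappa=\begin{cases}1, & n=2,\\ 3, & n=3,\\ 2n-2, & n\geq4,\end{cases}$$

*with one exception: $\kappa=5$ if $YY'=GG$, $n=4$ and, for one of the two signs,*

$$\Upsilon_1^{-1/2}-\Upsilon_2^{-1/2}=\Upsilon_3^{-1/2}\pm\Upsilon_4^{-1/2}. \tag{4}$$

The value $\kappa=2$ does not occur. Painlevé transcendents therefore never help where the classical functions fail.

**Theorem 2.** *Under the same assumption, and for $YY'=GG,GA,AG$, the value of $\kappa$ is unchanged if $F_0$ in Eq. (3) is enlarged by finitely many solutions of generalized hypergeometric equations of any orders, evaluated at algebraic functions of $s$, together with their derivatives. This includes all Meijer $G$ functions with algebraic arguments.*

## 3. Methods

We derive a differential system in Sec. 3.1 and isolate its irreducible part in Sec. 3.2. Its monodromy at the origin is found in Sec. 3.3. In Sec. 3.4, we collect the facts we need from differential Galois theory.

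### 3.1 A Differential System

Let $\phi_j=\phi/(u+t_j)$, and define $y_j(s)$ by Eq. (2) with $\hat\phi_j$ in place of $\hat\phi$. We write $\theta=s\,d/ds$ and $B(\theta)=\prod_i(\theta+a_i)$. On functions of $u$, we let $\theta$ act as $-u\,d/du$. In both variables, $\theta$ then multiplies the Mellin transform by $-z$. We have

$$u\phi_j=\phi-t_j\phi_j,\qquad(\theta+c)\phi=\sum_j\mu_ju\phi_j. \tag{5}$$

The function $z\gamma(z)\hat\phi_j(z)$ is holomorphic for $\max(0,c-N/2)-1<\operatorname{Re}z<c$. We may thus shift the contour by one, and find that $y_j'$ has the Mellin transform

$$-(z-1)\gamma(z-1)\hat\phi_j(z-1)=-\gamma(z)\,\frac{B(-z)}{c-z}\,\widehat{u\phi_j}(z).$$

The two identities (5) now give

$$(\theta+c)y_j'=B(\theta)(t_jy_j-P),\qquad B(\theta)P=-\sum_j\mu_jy_j'. \tag{6}$$

Let $T=\operatorname{diag}(t_1,\dots,t_q)$, and let $R$ be the rank one matrix with entries $R_{ij}=\mu_j$. The vector $y$ solves

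$$sy''+(c-R)y'=TB(\theta)y, \tag{7}$$

a system with a $2q$–dimensional solution space. From now on, we allow in Eq. (7) any $c,\mu_j\in\frac12\mathbb Z$ and $a_i\notin\frac12\mathbb Z$.

We need the local behavior. Near $s=0$, the vector $Y=(y,\theta y)$ satisfies

$$\theta Y=(A_0+O(s))Y,\qquad A_0=\begin{bmatrix}0&\mathbb 1\\0&1-c+R\end{bmatrix}. \tag{8}$$

All exponents at the origin therefore lie in $\frac12\mathbb Z$. At infinity, there are three situations.

- For $b=0$, we put $x=2\sqrt s$ and $\alpha_j=\sqrt{t_j}$. The system becomes $y_{xx}+x^{-1}(2c-1-2R)y_x=Ty$. Its formal solutions are $e^{\pm\alpha_jx}x^{1/2-c+\mu_j}$ times power series in $1/x$.
- For $b=1$, we use $v=y'$ and $\eta=y-T^{-1}v$. Then $v'-Tv$ is $1/s$ times a constant combination of $v$ and $\eta$, while $\eta'+a_1\eta/s$ is $1/s$ times a constant matrix applied to $v$. There is thus one formal solution with exponential factor $e^{t_js}$ for each $j$, and there are $q$ behaving as $s^{-a_1}$.
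- For $b=2$, infinity is a regular singular point, with the powers $s^{-a_1}$ and $s^{-a_2}$.

### 3.2 Reduction to the Odd Multiplicities

Let $\mathcal W$ be the ring generated over $\mathbb C$ by $s^{\pm1}$ and $\theta$. Let $\mathcal H$ be the $\mathcal W$–module with generators $y_1,\dots,y_q$ and relations (7). Solutions of Eq. (7) are homomorphisms from $\mathcal H$ into a space of functions. Deleting all indices $j$ with integer $\mu_j$ gives the *reduced system*, of size $n$, and its module $\mathcal H^0$.

**Lemma 1.** *Suppose that no $\mu_j$ is zero or a negative integer.*

1. *No nonzero element of $\mathcal H$ is annihilated by a nonzero polynomial in $\theta$.*
2. *For $n\geq1$, the module $\mathcal H^0$ is simple, so the reduced system is irreducible. Its isomorphism class is unchanged by integer shifts of $c$, the $a_i$ and the $\mu_j$.*
3. *The composition factors of $\mathcal H$ are $q-n$ modules of scalar second order equations and, for $n\ge1$, the module $\mathcal H^0$. In the latter case, every nonzero submodule of $\mathcal H$ contains a copy of $\mathcal H^0$.*

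*Proof.* If a subquotient of $\mathcal H$ had $\mathbb C[\theta]$–torsion, it would contain an eigenvector of $\theta$, and hence the simple module $s^\lambda\mathbb C[s^{\pm1}]$. The behavior at the origin would force $\lambda\in\frac12\mathbb Z$. The behavior at infinity would force $b\geq1$ and $\lambda+a_i\in\mathbb Z$ for some $i$. This is impossible, which proves the first statement.

It also follows that passing to $\mathcal H_\theta=\mathbb C(\theta)\otimes_{\mathbb C[\theta]}\mathcal H$ gives a bijection between the submodules of $\mathcal H$ and the $\mathbb C(\theta)$–subspaces of $\mathcal H_\theta$ stable under $s^{\pm1}$. Moreover, a simple torsion–free module is determined by this localization. Indeed, two simple submodules that span the same $\mathbb C(\theta)$–space intersect nontrivially, so they coincide.

As $y'=(\theta+1)s^{-1}y$, the $y_j$ form a basis of $\mathcal H_\theta$, with

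$$s^{-1}y=\frac{B(\theta)}{\theta+1}(\theta+c-R)^{-1}Ty. \tag{9}$$

We compare this with the space $\mathcal F=\phi\,\mathbb C[u^{\pm1},(u+t_1)^{-1},\dots,(u+t_q)^{-1}]$, on which $u^{\pm1}$ and $\theta$ act. A nonzero submodule of $\mathcal F$ is a $\mathbb C[u^{\pm1}]$–submodule of $\phi\,\mathbb C(u)$. It is therefore determined by the infimum of the orders of its elements at each point $u_0\neq0$. Differentiation lowers any nonzero order by one, so this infimum is $0$ or $-\infty$.

The nonzero submodules are thus the $\mathcal F_J$, consisting of the elements regular at $-t_j$ for all $j\notin J$. Here $J$ is any index set containing $J_0=\{j:\mu_j\notin\mathbb Z\}$. In particular, $\phi$ generates $\mathcal F$, and $\mathcal F_{J_0}$ is the space $\mathcal F$ of the reduced system.

The $\phi_j$ are independent over $\mathbb C[\theta]$. To see this, choose in a sum $\sum\pi_j(\theta)\phi_j$ an index $j$ for which $\pi_j$ has maximal degree $d$. At $u=-t_j$, its term has order exactly $-\mu_j-1-d$, while all others have order at least $-\mu_j-d$. Next, Eq. (5) gives for the vector $\vec\phi=(\phi_j)$

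$$u\vec\phi=-(\theta+c)(\theta+c-R)^{-1}T\vec\phi. \tag{10}$$

The $\mathbb C(\theta)$–span of the $\phi_j$ is therefore stable under $u^{\pm1}$. It contains $\phi$, so the $\phi_j$ are a basis of $\mathcal F_\theta$. By Eqs. (9) and (10), we may identify $\mathcal H_\theta$ with $\mathcal F_\theta$ such that

$$s^{-1}=-\frac{B(\theta)}{(\theta+1)(\theta+c)}\,u. \tag{11}$$

The scalar factor has no influence on the stable subspaces. For $n\ge1$, the smallest nonzero one is $(\mathcal F_{J_0})_\theta\cong\mathcal H^0_\theta$. Hence $\mathcal H^0$ is simple and occurs in every nonzero submodule of $\mathcal H$.

Each remaining factor $(\mathcal F_{J\cup\{j\}}/\mathcal F_J)_\theta$ is spanned by the class of a simple pole, on which $u=-t_j$. By Eq. (11), it is the localization of the scalar equation (7) with $R=0$ and $T=t_j$. The torsion argument at the beginning applies to that equation as well, so its module is the composition factor.

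Finally, integer shifts of the parameters leave $\mathcal F_{J_0}$ unchanged. They multiply the factor in Eq. (11) by $\rho(\theta+1)/\rho(\theta)$ with a rational function $\rho$. This amounts to conjugation by $\rho(\theta)$. ∎

### 3.3 Monodromy at the Origin

Let $n\ge2$. By Lemma 1, we may take in the reduced system

$$\mu_j=\tfrac12(-1)^j,\qquad c=\tfrac12\ \text{ for odd }K,\qquad c=1\ \text{ for even }K.$$

Then $\operatorname{tr}R$ is $0$ or $-1/2$. The spectrum of $A_0$ lies in $\{0,1/2\}$ for odd $K$ and in $\{0,-1/2\}$ for even $K$. No two eigenvalues differ by a nonzero integer, so the monodromy $\mathcal M_0$ at the origin is conjugate to $\exp(2\pi iA_0)$. The matrix $A_0$ has rank $n$, whereas

$$A_0(A_0-1+c)=\begin{bmatrix}0&R\\0&(1-c+R)R\end{bmatrix}$$

has rank one. We call an invertible matrix $\sigma$ a pseudo–reflection if $\sigma-1$ has rank one, and a transvection if it is also unipotent. We conclude:

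- For odd $K$, the matrix $\mathcal M_0^2$ is a transvection.
- For even $K$, the matrix $(\mathcal M_0-1)^2$ has rank one. The semisimple part of $\mathcal M_0$ is the identity or a pseudo–reflection. The unipotent part is nontrivial, because $\mathcal M_0-1$ has rank $n\geq2$.

### 3.4 Tools from Differential Galois Theory

Let $V$ be the $2n$–dimensional solution space of the reduced system, $E$ the Picard–Vessiot field over $\mathbb C(s)$, and $\mathcal G\subset GL(V)$ the Galois group. We denote its identity component by $\mathcal G^0$ and its Lie algebra by $\mathfrak g$. Further, $\mathcal S=[\mathcal G^0,\mathcal G^0]$ and $\mathfrak s=[\mathfrak g,\mathfrak g]$. Besides the Galois correspondence [14], we use three known facts.

**(F1)** (Schlesinger, Ramis; Ref. [14], Chs. 5 and 8.) If all singular points are regular, $\mathcal G$ is generated as an algebraic group by the monodromy. If the only finite singular point is a regular one at the origin, $\mathcal G$ is generated by the exponential torus, the formal monodromy and the Stokes matrices at infinity. The monodromy at infinity is conjugate to the product of the formal monodromy and the Stokes matrices of one turn. The Lie algebra $\mathfrak t$ of the exponential torus consists of the maps that multiply each formal solution with exponential factor $e^{Q}$ by $\ell(Q)$, where $\ell$ is any additive complex function of the exponents.

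**(F2)** (Ref. [8], Theorem 1.4.) Let a semisimple Lie algebra act faithfully and irreducibly on $V$ and be normalized by a pseudo–reflection $\sigma$. If $\det\sigma=-1$, it is $\mathfrak{sl}(V)$ or $\mathfrak{so}(V)$. Otherwise, it is $\mathfrak{sl}(V)$ or $\mathfrak{sp}(V)$.

**(F3)** (Dynkin; see Ref. [15] and Ref. [10], Sec. 13.) For $n\geq3$, a proper semisimple subalgebra of $\mathfrak{so}_{2n}$ containing a regular nilpotent element is, up to an automorphism, the principal $\mathfrak{sl}_2$, the standard $\mathfrak{so}_{2n-1}$ or, for $n=4$, the algebra of type $G_2$. Among these, only the spin representations of $\mathfrak{so}_7$ in $\mathfrak{so}_8$ are irreducible on $\mathbb C^{2n}$.

For simple $\mathfrak s$, let $\delta(\mathfrak s)$ be the least codimension of a proper closed subgroup of $\mathcal S$. It is attained by a parabolic subgroup. Indeed, by Borel's fixed point theorem, a proper nonzero subalgebra degenerates in the Grassmannian to one normalized by a Borel subgroup, and the normalizer of the latter is a proper parabolic subgroup. The dimensions of the flag varieties give

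$$\delta(\mathfrak{sl}_k)=\delta(\mathfrak{sp}_k)=k-1,\qquad\delta(\mathfrak{so}_k)=k-2\quad(k\geq7),\qquad\delta(\mathfrak{so}_6)=\delta(\mathfrak{sl}_4)=3. \tag{12}$$

For $\mathfrak{so}_4=\mathfrak{sl}_2\oplus\mathfrak{sl}_2$, we put $\delta=1$.

**Lemma 2.** *If $n\geq2$, and $\mathfrak s$ is one of these algebras and irreducible on $V$, then $\kappa=\delta(\mathfrak s)$.*

*Proof.* We begin with the lower bound, which is trivial for $\mathfrak{so}_4$. The functions $y_j(s)$ of Sec. 3.1 define a homomorphism from $\mathcal H$ into the analytic functions. A relation $\sum\pi_j(\theta)y_j(s)=0$ would, by Mellin inversion, imply the same relation among the $\phi_j$. The kernel is therefore $\mathbb C[\theta]$–torsion, and it vanishes by Lemma 1.

Let $P$ lie in a tower (3) of width $k$. We may assume that the disc contains no singular point. By Eq. (6), the field $F_e$ contains the nonzero submodule of $\mathcal H$ generated by $B(\theta)P$. It thus contains a copy of $\mathcal H^0$, that is, all components of a nonzero solution $v\in V$.

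The groups $\mathcal G_i=\operatorname{Gal}(EF_i/F_i)$ form a decreasing chain of closed subgroups of $\mathcal G$, with $\dim\mathcal G_i=\operatorname{trdeg}(EF_i/F_i)$. Hence

$$\dim\mathcal G_{i-1}\le\operatorname{trdeg}(EF_i/F_{i-1})\le\dim\mathcal G_i+k .$$

Suppose that $k<\delta(\mathfrak s)$. If $\mathcal S\subset\mathcal G_{i-1}$, then $\mathcal S\cap\mathcal G_i$ has codimension at most $k$ in $\mathcal S$, so $\mathcal S\subset\mathcal G_i$. By induction, $\mathcal S\subset\mathcal G_e$. Then $\mathcal S$ fixes $v$, contradicting irreducibility.

For the upper bound, we note that $\mathcal G^0/\mathcal S$ is a torus. The stabilizer of a line in $SL_k$ or $Sp_k$, or of an isotropic line in $SO_k$, has codimension $k-1$, $k-1$ or $k-2$. It is an extension of $SL_{k-1}$, $Sp_{k-2}$ or $SO_{k-2}$ by a solvable group. Using induction and isogenies, we obtain a chain of closed subgroups from $\mathcal G$ to the identity with codimensions at most $\delta(\mathfrak s)$. The fixed fields form a tower of this width ending in $E$.

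The other composition factors of Eq. (7) have order two and need only width one. Once all factors are solved, variation of constants gives the $y_j$ by indefinite integrals. Equation (6) then gives $P$ through at most two linear first order equations. ∎

The last paragraph also shows that $\kappa=1$ for $n\le1$, since all composition factors then have order two.

## 4. Derivations and Results for the Galois Groups

We summarize the outcome in Sec. 4.1 and derive it case by case in Secs. 4.2 to 4.4.

### 4.1 General Considerations

Throughout, $n\geq2$. We show that $\mathfrak s$ is irreducible on $V$ and given by the following table. Together with Lemma 2 and Eq. (12), this proves Theorem 1.

| Case | $\mathfrak s$ |
|---|---|
| $GG$, $K$ odd | $\mathfrak{sp}_{2n}$ |
| $GG$, $K$ even, $n=4$, Eq. (4) holds | $\mathfrak{so}_7$, spin representation |
| $GG$, $K$ even, otherwise | $\mathfrak{so}_{2n}$ |
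| $GA$, $AG$ | $\mathfrak{sl}_{2n}$ |
| $AA$, orthogonal case | $\mathfrak{so}_{2n}$ |
| $AA$, otherwise | $\mathfrak{sl}_{2n}$ or $\mathfrak{sp}_{2n}$ |

By Lemma 1, $\mathcal G$ is irreducible. Thus $V$ is a direct sum of irreducible $\mathcal G^0$–modules of equal dimension. If there is only one summand, $\mathfrak s$ is semisimple and irreducible, and $\mathfrak g$ differs from it at most by scalars.

### 4.2 Gaussian–Gaussian

The exponents $\pm\alpha_jx$ are distinct real multiples of $x=2\sqrt s$. One turn in $s$ therefore meets a single Stokes matrix $S$. We order the formal solutions by their exponents such that $S$ is upper unitriangular, and we write $i'=2n+1-i$. The algebra $\mathfrak t$ contains

$$h=\operatorname{diag}(\alpha_1,\dots,\alpha_n,-\alpha_n,\dots,-\alpha_1),\qquad\alpha_1>\dots>\alpha_n>0 .$$

The formal monodromy $w$ sends $x$ to $-x$. It is antidiagonal, and the powers $x^{1/2-c+\mu_j}$ give $w^2=(-1)^K$. The matrix $S_-=wS^{-1}w^{-1}$ is lower unitriangular. The exponential torus, $S$ and $S_-$ generate a connected group normalized by $w$. By (F1), this group is $\mathcal G^0$, and $\mathcal M=Sw$ is conjugate to $\mathcal M_0^{\pm1}$.

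The rank conditions of Sec. 3.3 now determine $S$. They say that

$$(\mathcal M-\mathcal M^{-1})w^{-1}=S+S_-\quad(K\text{ odd}),\qquad(\mathcal M-2+\mathcal M^{-1})w^{-1}=S+S_--2w\quad(K\text{ even})$$

has rank one. All diagonal entries of this matrix equal 2. After rescaling the basis vectors, all its entries equal 2. For odd $K$, we obtain $S_{ij}=2$ for $i<j$ and $S_-=S^\dagger$.

For even $K$, we obtain

$$S_{ij}=2+2w_{ij}\quad(i<j),\qquad(S_-)_{ij}=2+2w_{ij}\quad(i>j). \tag{13}$$

Let $\epsilon_i=w_{ii'}$, so that $\epsilon_{i'}=1/\epsilon_i$. We compare the entries $(i,i+1)$ in $S^{-1}=wS_-w$. For $i<n$, this gives $-2=2\epsilon_i/\epsilon_{i+1}$. For $i=n$, it gives $-2-2\epsilon_n=2\epsilon_n^2+2\epsilon_n$, hence $\epsilon_n=-1$. Thus $\epsilon_i=\epsilon_{i'}=(-1)^{n+1-i}$ for $i\le n$. The matrix $w$ is symmetric, and again $S_-=S^\dagger$.

For both parities, it follows that $S^\dagger wS=w$ and, by inversion, $SwS^\dagger=w$. The torus also preserves the antidiagonal bilinear form $w$, so all of $\mathcal G^0$ does. As $h$ has simple spectrum, every $\mathcal G^0$–invariant subspace is spanned by basis vectors. All entries of $S+S^\dagger$ off the antidiagonal are nonzero, so $\mathcal G^0$ is irreducible.

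For odd $K$, we apply (F2) to the transvection $\mathcal M_0^2$. The invariant form excludes $\mathfrak{sl}_{2n}$, which leaves $\mathfrak s=\mathfrak{sp}_{2n}$.

For even $K$, the algebra $\mathfrak g=\mathfrak s$ is an irreducible subalgebra of $\mathfrak{so}_{2n}$. For $n=2$, it must be $\mathfrak{so}_4$. For $n\geq3$, we consider $\log S\in\mathfrak g$. The upper triangular matrices in $\mathfrak{so}_{2n}$ form a Borel subalgebra, with the simple roots at the positions $(i,i+1)$, $i<n$, and $(n-1,n+1)$. By Eq. (13) and $S_{n,n+1}=0$, the entries of $\log S$ at all these positions equal 2. Thus $\log S$ is regular nilpotent. By (F3), either $\mathfrak g=\mathfrak{so}_{2n}$, or $n=4$ and $\mathfrak g$ is $\mathfrak{so}_7$ in the spin representation.

In the latter case, $h$ has eigenvalues $\pm\lambda_1\pm\lambda_2\pm\lambda_3$. The four with an even number of minus signs sum to zero and contain one member of each opposite pair. A signed sum of $\alpha_1,\dots,\alpha_4$ therefore vanishes. In view of their ordering, this is Eq. (4).

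It remains to show that Eq. (4) forces the smaller algebra. With the matrix units $E_{ij}$, we put

$$e_1=E_{12}+E_{78},\quad e_2=E_{23}+E_{67},\quad e_3=E_{34}+E_{56},\quad e_4=E_{35}+E_{46}.$$

These matrices and their transposes are Chevalley generators of $\mathfrak{so}_8$, and $e_2$ belongs to the central node of the Dynkin diagram. Multiplying out with Eq. (13), one checks that

$$Z=(S-1)(S+1)^{-1}=e_1+e_2+e_3+e_4-(E_{26}+E_{37})+(E_{17}+E_{28}),\qquad Z^7=0.$$

Therefore

$$\tfrac12\log S=Z+\frac{Z^3}3+\frac{Z^5}5=\sum_ie_i+\tfrac13(E_{14}+E_{58}+E_{15}+E_{48}-E_{26}-E_{37})+\tfrac{11}{15}(E_{17}+E_{28}).$$

With $e_{ij}=[e_i,[e_j,e_2]]$, this reads

$$\tfrac12\log S=\sum_ie_i-\tfrac13(e_{13}+e_{14}+e_{34})-\tfrac{11}{15}[e_2,[e_1,e_{34}]]. \tag{14}$$

As $e_1,e_3,e_4$ commute, Eq. (14) is invariant under all permutations of these three generators. Hence $\log S$ and its transpose are fixed by all diagram automorphisms.

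The roots of $e_1,e_3,e_4$ take on $h$ the values $\alpha_1-\alpha_2$, $\alpha_3-\alpha_4$ and $\alpha_3+\alpha_4$. Equation (4) says that the first equals one of the others. Being an integer relation among the exponents, this equality holds on all of $\mathfrak t$. The involution exchanging the two nodes thus fixes $\mathfrak t$, $\log S$ and $\log S^\dagger$, which generate $\mathfrak g$. So $\mathfrak g\ne\mathfrak{so}_8$, as claimed.

### 4.3 Gaussian–Algebraic and Algebraic–Gaussian

Both cases have $b=1$. By Sec. 3.1, $\mathfrak t$ contains an element $h$ with an $n$–dimensional kernel $V_0$ and eigenlines $V_{t_1},\dots,V_{t_n}$ for the positive eigenvalues $t_j$.

In a decomposition of $V$ into irreducible $\mathcal G^0$–modules, one summand contains $V_{t_1}$. The formal monodromy preserves this line, and hence this summand. The other generators in (F1) lie in $\mathcal G^0$. The summand is thus $\mathcal G$–invariant and equals $V$.

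We decompose $\mathfrak g=\bigoplus\mathfrak g_\tau$ into the eigenspaces of $\operatorname{ad}h$. Those with $\tau<0$ annihilate $V_0$. By irreducibility and the Poincaré–Birkhoff–Witt theorem, $V_0$ is an irreducible $\mathfrak g_0$–module. As $\dim V_0\geq2$, the algebra $\mathfrak l=[\mathfrak g_0,\mathfrak g_0]$ satisfies $\mathfrak lV_0=V_0$. It annihilates all lines $V_{t_j}$.

Since $V_0$ is not $\mathfrak g$–invariant, there are $\tau>0$, $X\in\mathfrak g_\tau$ and $X'\in\mathfrak l$ with $XX'\neq0$. On the other hand, $X'X=0$. Thus $[X,X']=XX'\in\mathfrak g$ has square zero, and its image is the line $V_\tau$. Its exponential is a transvection, so $\mathfrak s$ is $\mathfrak{sl}_{2n}$ or $\mathfrak{sp}_{2n}$ by (F2).

In the symplectic case, the spectrum of $h$ would be symmetric about its mean. But the smallest eigenvalue has multiplicity $n$, and the largest is simple. Hence $\mathfrak s=\mathfrak{sl}_{2n}$.

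### 4.4 Algebraic–Algebraic

For $b=2$, the $j$–th equation in (7) reads

$$s(1-t_js)y_j''=\big((a_1+a_2+1)t_js-c\big)y_j'+\sum_i\mu_iy_i'+a_1a_2t_jy_j .$$

All singular points are regular. The group $\mathcal G$ is generated by $\mathcal M_0$ and the monodromies $\mathcal M_j$ at $s=1/t_j$.

At $s=1/t_j$, the system for $(y,y')$ has a simple pole. The residue has rank one and trace $c-\mu_j-a_1-a_2-1$. The power series recursion yields $2n-1$ independent holomorphic solutions: it starts from the kernel of the residue, and a resonance imposes at most one condition while freeing one parameter. Thus

$$\operatorname{rank}(\mathcal M_j-1)\le1,\qquad\det\mathcal M_j=-\exp\big(2\pi i(c-a_1-a_2)\big). \tag{15}$$

At least one $\mathcal M_j$ is nontrivial, as $\mathcal G$ would otherwise be abelian.

By Sec. 3.3, $\mathcal G^0$ contains a nontrivial unipotent element, so it is not a torus. Its irreducible summands $U\subset V$ therefore have dimension at least two. A pseudo–reflection $\sigma\in\mathcal G$ fixes a nonzero vector of $U$, which implies $\sigma U=U$. Thus all $\mathcal M_j$, $j\geq1$, preserve every $U$.

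For even $K$, both Jordan factors of $\mathcal M_0$ preserve every $U$ as well. For odd $K$, we choose a summand $U$ on which the transvection $\mathcal M_0^2\in\mathcal G^0$ acts nontrivially. It contains the image of $\mathcal M_0^2-1$, a line stable under $\mathcal M_0$, so $\mathcal M_0U=U$. In either case, $U=V$.

We now apply (F2). For odd $K$, we use $\mathcal M_0^2$. For even $K$ and $a_1+a_2\notin\mathbb Z$, we use a nontrivial $\mathcal M_j$ and Eq. (15). In both cases, $\mathfrak s$ is $\mathfrak{sl}_{2n}$ or $\mathfrak{sp}_{2n}$.

In the orthogonal case, $\det\mathcal M_j=-1$, so $\mathfrak s$ is $\mathfrak{sl}_{2n}$ or $\mathfrak{so}_{2n}$. By Lemma 1, we may take $c=1$, $a_1+a_2=1$ and all $\mu_j=1/2$. Then $R$ is symmetric and, with $\partial=d/ds$, the operator in Eq. (7) is

$$\partial s\partial-T(\partial s^2\partial+a_1a_2)-R\partial .$$

Its formal adjoint differs only in the sign of $R$. This is the system with all $\mu_j=-1/2$, which is isomorphic to the original one by Lemma 1. Hence $V$ is self–dual, and $\mathfrak s=\mathfrak{so}_{2n}$. This completes the proof of Theorem 1.

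## 5. Consequences for the Analysis of Data

We discuss the univariate distributions in Sec. 5.1, a non–Markovian closed form in Sec. 5.2, and the excluded exponents in Sec. 5.3.

### 5.1 Univariate Distributions

In Refs. [1,4], data are compared with the distributions of single rotated amplitudes. By the representation in Sec. 2.1, these have the form (2) with $c=1/2$ and $a_i$ replaced by $a_i-(K-1)/2$. They are never orthogonal cases. Under the assumption of Theorem 1, all four therefore have

$$\kappa=\max(1,2n-1).$$

As an example, take exponentially decaying memory, $D_{ij}=\varrho^{|i-j|}$ with $0<|\varrho|<1$. The inverse of $D$ is tridiagonal with nonzero off–diagonal entries, so the spectrum is simple and $n=N$. For the value $N=5$ used in Ref. [1], arbitrarily weak memory raises $\kappa$ from 1 to 9.

### 5.2 A Closed Form for Even $K$

For $N=2$, the case $\mathfrak{so}_4$ can be made explicit. Let $\beta_{1,2}=\sqrt{2/\Upsilon_{1,2}}$ and $\beta_\pm=(\beta_1\pm\beta_2)/2$. A tabulated integral (Ref. [16], Sec. 6.522) gives

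$$\int_0^\infty I_0(\beta_-\xi)K_0(\beta_+\xi)J_0(\rho\xi)\,\xi\,d\xi=\frac1{\sqrt{(\rho^2+\beta_1^2)(\rho^2+\beta_2^2)}}\ .$$

This inverts the characteristic function for $K=2$. The dimension recurrence for radial Fourier transforms then yields, for every even $K$ and with $\xi=\sqrt{r^\dagger C^{-1}r}$,

$$\langle p\rangle_{GG}(r|C,D)=\frac{\beta_1\beta_2}{2\pi\sqrt{\det C}}\left(-\frac1{2\pi\xi}\frac d{d\xi}\right)^{K/2-1}I_0(\beta_-\xi)K_0(\beta_+\xi).$$

For $\Upsilon_1\neq\Upsilon_2$, Theorem 1 shows that integrating out a single amplitude raises $\kappa$ to 3. For $K\ge4$, integrating out a second one restores a closed form.

### 5.3 The Excluded Exponents

In applications, $l$ and $L$ are real fit parameters [4], so our assumption is mild. It cannot simply be dropped. Take the case $AG$ with even $K$ and integer $l$. By Kummer's transformation, the kernel in Eq. (1) is $e^{-us}$ times a polynomial. Then $P$ follows by differentiations from the Laplace transform of $\det^{-1/2}(\mathbb 1_N+uD)$, which satisfies an inhomogeneous linear equation of order $q$. Thus $\kappa\le q$, which is less than $2n-1$ for $q=n\geq2$.

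## 6. Conclusions

We determined the differential complexity of the four amplitude distributions of Guhr and Schell for every $K$ and $D$, with exponents $l,L$ that are not multiples of $1/2$. Closed forms, in the wide sense that admits indefinite integrals, exist exactly when $D$ has at most one eigenvalue of odd multiplicity, or two in an orthogonal case. Otherwise, the single integral cannot be replaced by classical functions or Painlevé transcendents, and the required order grows linearly with the number of such eigenvalues.

Two questions remain open. We have not classified the exponents in $\frac12\mathbb Z$. Nor have we extended Theorem 2 to the Algebraic–Algebraic case, which lacks the exponential torus used in its proof.

## Appendix. Meijer Functions with Algebraic Arguments

We prove Theorem 2. We may assume $\kappa>1$, so that $\mathfrak s$ is simple. Let $F$ be a finite extension of $\mathbb C(s)$ containing the algebraic arguments. Let $V_1,\dots,V_d$ be the full solution spaces of the hypergeometric equations with these arguments inserted, and let $F'$ be the differential field they generate over $F$. It suffices to show that $\mathcal S\subset\operatorname{Gal}(EF'/F')$. The induction in Lemma 2 can then start from $F'$.

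Let $\mathfrak L$ be the Lie algebra of $\operatorname{Gal}(EF'/F)$. Its action on $V$, taken modulo scalars, gives a surjection $\pi:\mathfrak L\to\mathfrak s$. The kernel of its action on $V_i$ is an ideal, which $\pi$ maps to $0$ or onto $\mathfrak s$. If all these ideals map onto $\mathfrak s$, so does their iterated commutator, and hence their intersection. This intersection is the Lie algebra of $\operatorname{Gal}(EF'/F')$, and we are done.

Otherwise, $\pi$ factors through the action on some $V_i$. The endomorphisms in this action that vanish on all composition factors form a nilpotent ideal. By the same commutator argument, $\pi$ therefore factors through the action on one irreducible composition factor $U$. The image of $\mathfrak L$ in $\operatorname{End}U$ is reductive, of the form $\mathfrak s\oplus\mathfrak s'$. Accordingly, $U=U_1\otimes U_2$ with a faithful $\mathfrak s$–module $U_1$.

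Choose a place of $F$ above $s=\infty$. The exponential torus at this place provides an element $H\in\mathfrak L$ that multiplies each formal solution by the coefficient of $x$ (for $b=0$) or of $s$ (for $b=1$) in its exponent. On $V$, it acts as $\pm h$, with $h$ from Sec. 4.2 or 4.3.

A hypergeometric equation in a variable $z$ has at most one irregular point. Its nonzero exponents there are a constant times the $k$ branches of $z^{\pm1/k}$, for some $k$, each occurring once [8]. The nonzero eigenvalues of $H$ on $V_i$, if any, are thus simple and lie on a circle around the origin. A straight line therefore contains at most three distinct eigenvalues. If it contains three, they are equidistant and the outer two are simple.

On $U$, we have $H=H_1\otimes1+1\otimes H_2$ with $H_1=\pi(H)$. Since $\operatorname{ad}H_1$ is diagonalizable with real eigenvalues, so is $H_1$ on $U_1$. Shifting its eigenvalues by one eigenvalue of $H_2$ gives collinear eigenvalues of $H$. As $\mathfrak s\subset\operatorname{End}U_1$, the operator $\operatorname{ad}h$ on $\mathfrak s$ then has at most two distinct positive eigenvalues. If it has two, the larger is simple.

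This contradicts Sec. 4. In the case $GG$, the element $h$ has simple spectrum on $V$ and is thus regular in $\mathfrak s$. The highest root of $\mathfrak s$ has height at least three, so $\operatorname{ad}h$ has at least three distinct positive eigenvalues. In the cases $GA$ and $AG$, we have $\mathfrak s=\mathfrak{sl}_{2n}$. Both $t_1$ and $t_2$ are eigenvalues of $\operatorname{ad}h$, and the largest eigenvalue $t_1$ has multiplicity $n\geq2$. ∎

## References

[1] T. Guhr and A. Schell. Exact multivariate amplitude distributions for non–stationary Gaussian or algebraic fluctuations of covariances or correlations. arXiv:2011.07570, 2020.

[2] T. A. Schmitt, D. Chetalova, R. Schäfer and T. Guhr. Non-stationarity in financial time series: Generic features and tail behavior. *Europhysics Letters*, 103:58003, 2013.

[3] E. Manolakis, A. J. Heckens, B. Köhler and T. Guhr. Multivariate distributions in non–stationary complex systems I: Random matrix model and formulae for data analysis. arXiv:2412.11601, 2024.

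[4] A. J. Heckens, E. Manolakis, C. Schuhmann and T. Guhr. Multivariate distributions in non–stationary complex systems II: Empirical results for correlated stock markets. arXiv:2412.11602, 2024.

[5] T. Koyama and A. Takemura. Holonomic gradient method for distribution function of a weighted sum of noncentral chi-square random variables. arXiv:1503.00378, 2015.

[6] M. F. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. *American Journal of Mathematics*, 107:663–696, 1985.

[7] M. F. Singer. Algebraic relations among solutions of linear differential equations: Fano's theorem. *American Journal of Mathematics*, 110:115–143, 1988.

[8] N. M. Katz. *Exponential Sums and Differential Equations*. Annals of Mathematics Studies 124, Princeton University Press, 1990.

[9] F. Loeser and C. Sabbah. Equations aux différences finies et déterminants d'intégrales de fonctions multiformes. *Commentarii Mathematici Helvetici*, 66:458–503, 1991.

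[10] E. Frenkel and B. Gross. A rigid irregular connection on the projective line. *Annals of Mathematics*, 170:1469–1512, 2009.

[11] A. Hohl and K. Jakob. Stokes matrices for Airy equations. arXiv:2103.16497, 2021.

[12] M. Kamgarpour and D. S. Sage. Differential Galois groups of $G$-connections with Coxeter singularities. arXiv:2309.11742, 2023.

[13] J. Fresán and P. Jossen. A non-hypergeometric $E$-function. *Annals of Mathematics*, 194:903–942, 2021.

[14] M. van der Put and M. F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

[15] J. Saxl and G. M. Seitz. Subgroups of algebraic groups containing regular unipotent elements. *Journal of the London Mathematical Society*, 55:370–386, 1997.

[16] I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*. Academic Press, 7th edition, 2007.
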